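# The exact convergence domain of the parallel multisplitting TOR method on classes of H-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang proved that the parallel multisplitting TOR method converges for an H-matrix $A=D-B$, split without cancellation of entries, if $0\le\alpha,\beta\le\omega$ and $0<\omega<2/(1+\mu)$, where $\mu=\rho(|D|^{-1}|B|)$. For such splittings we give a necessary and sufficient condition, valid for all real $\alpha,\beta$, all $\omega\in(0,2)$ and every number $K$ of splittings. The method converges on the whole class $\mu<r$, where $r\le1$, if and only if $r\Theta_K\le1$. Here $\Theta_K$ is the maximum over a disc of the joint spectral radius of finitely many explicit $K\times K$ matrices. We also determine the worst convergence factor on the class.

For nonnegative $\alpha,\beta$ below a limit that exceeds both $(1+r)/(2r)$ and $1/(\sqrt2\,r)$, $r<1$, we obtain the sharp bound for $\omega$ in closed form. For $\omega<1$ the threshold can depend on $K$, and for some parameters no finite $K$ is the worst.

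**Keywords:** Multisplitting; TOR method; H-matrix; Convergence domain; Joint spectral radius

**AMS classifications:** 65F10

## 1. Introduction

Consider a system of linear equations

$$Ax=b \tag{1}$$

with nonsingular $A\in\mathbb R^{n\times n}$. The multisplitting method of O'Leary and White [10] uses $K$ splittings $A=M_k-N_k$ and nonnegative diagonal weights $E_k$ with sum $I$. It computes

$$x^{m+1}=\sum_{k=1}^KE_kM_k^{-1}(N_kx^m+b),\qquad m=0,1,\dots,$$

and the $K$ terms can be evaluated on different processors. Frommer and Mayer [6] studied the SOR version for H-matrices, and Wang [12] the AOR version. Chang [4] introduced the version based on the TOR method [8] and proved convergence for

$$0\le\alpha,\beta\le\omega,\qquad 0<\omega<\frac2{1+\mu},\qquad \mu=\rho(|D|^{-1}|B|), \tag{2}$$

where $D=\operatorname{diag}(A)$ and $B=D-A$.

Later, Bai [1] enlarged Wang's domain, and nonstationary and multiparameter variants were treated in [7, 13]. For a single splitting, Cvetković and Herceg [5] gave general sufficient conditions for the AOR method. The idea of asking for the *exact* domain on a class of H-matrices with prescribed Jacobi radius is taken from Neumaier and Varga [9], who found it for the SSOR method.

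In this paper we solve that problem for the multisplitting TOR method, which is recalled in Section 2. The main results, Theorems 1 and 2 in Section 3, reduce the problem for matrices of arbitrary order to one about matrices of order $K$. They give a number $\Theta_K=\Theta_K(\omega,\alpha,\beta)$ such that the method converges if $\mu\Theta_K<1$ and diverges for some M-matrix if $\mu\Theta_K>1$. Hence, apart from the case of equality, they contain every sufficient condition for this method that is stated in terms of $\mu,K,\omega,\alpha,\beta$ under the splitting hypothesis (3) below.

We then evaluate $\Theta_K$. For $\alpha,\beta\ge0$, the customary maximum-norm estimate gives nothing once $\max\{\alpha,\beta\}\ge(1+\mu)/(2\mu)$. Theorem 3 and Corollary 1 pass this barrier and still give the sharp bound for $\omega$. Theorem 4 shows that the formula for a single splitting cannot hold for all parameters.

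## 2. Parallel multisplitting TOR method

Let $D$ be nonsingular. For $k=1,\dots,K$, let $L_k,F_k$ be strictly lower triangular and let $U_k$ have zero diagonal. We call the multisplitting $(D-L_k-F_k,U_k,E_k)$ *admissible* if

$$B=L_k+F_k+U_k,\qquad |B|=|L_k|+|F_k|+|U_k|,\qquad k=1,\dots,K. \tag{3}$$

The second equality is the compatibility hypothesis of [4]. As in [6, 12], we do not require $U_k$ to be triangular, since otherwise all $K$ local iterations coincide when $\alpha=\beta$. The definition printed in [4] takes $U_k$ strictly upper triangular. That subclass is settled in Remark (1).

For real $\omega,\alpha,\beta$ put $C_k=\alpha L_k+\beta F_k$. The method is

$$x^{m+1}=\sum_{k=1}^KE_k(D-C_k)^{-1}\bigl\{[(1-\omega)D-C_k+\omega B]x^m+\omega b\bigr\}. \tag{4}$$

Its iteration matrix is

$$T=(1-\omega)I+\omega G,\qquad G=\sum_{k=1}^KE_k(D-C_k)^{-1}(B-C_k), \tag{5}$$

and $G$ does not depend on $\omega$. The method converges for every starting vector exactly when $\rho(T)<1$. The choices $\alpha=\beta$ and $\alpha=\beta=\omega$ give the multisplitting AOR and SOR methods. The example $A=I$ shows that $0<\omega<2$ is necessary, and we assume this throughout.

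## 3. Convergence

We begin with notation and four lemmas. Write $\mu(A)=\rho(|D|^{-1}|B|)$, and recall that $A$ is an H-matrix if and only if $D$ is nonsingular and $\mu(A)<1$ (see [3]). Put

$$a=\max\{0,\alpha,\beta\},\qquad c=\max\{0,-\alpha,-\beta\},\qquad \sigma=\frac{\omega}{2-\omega}.$$

Let $\Delta_\omega\subset\mathbb C$ be the closed disc with diameter $[-\sigma,1]$. It increases with $\omega$. For $\zeta\ne0$, squaring gives

$$|1-\omega+\omega/\zeta|\ge1\iff(2-\omega)|\zeta|^2-2(1-\omega)\operatorname{Re}\zeta\le\omega\iff\zeta\in\Delta_\omega, \tag{6}$$

with strict inequalities in the interior of the disc.

Let $e=(1,\dots,1)^T\in\mathbb R^K$, and let $e_1,\dots,e_K$ be the unit vectors. For $\zeta\in\mathbb C$ and $g,w\in\mathbb R^K$ define

$$M(g,w)=\operatorname{diag}(g)+\zeta(e-g)w^T.$$

Thus $M(g,e_l)$ maps $s\in\mathbb C^K$ to the vector with components

$$\zeta s_l+g_k(s_k-\zeta s_l),\qquad k=1,\dots,K. \tag{7}$$

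For a finite set $\mathcal M$ of square matrices, let $\mathcal M^m$ be the set of products of $m$ of its members. The joint spectral radius of $\mathcal M$ is $\hat\rho(\mathcal M)=\lim_m\max_{P\in\mathcal M^m}\|P\|_\infty^{1/m}$.

**Definition 1.** We set

$$\mathcal M_K(\zeta)=\{M(g,e_l):\ g\in\{-c,a\}^K,\ 1\le l\le K\},$$

$$R_K(\zeta)=\hat\rho(\mathcal M_K(\zeta)),\qquad \Theta_K=\max_{\zeta\in\Delta_\omega}R_K(\zeta).$$

**Lemma 1** (Rota and Strang [11]; Berger and Wang [2]). *For a finite set $\mathcal M$ of complex square matrices,*

$$\hat\rho(\mathcal M)=\inf_m\max_{P\in\mathcal M^m}\|P\|_\infty^{1/m}=\sup_m\max_{P\in\mathcal M^m}\rho(P)^{1/m}=\inf_{\|\cdot\|}\max_{M\in\mathcal M}\|M\|,$$

*where the last infimum is over all operator norms.*

So $R_K$ is both an infimum and a supremum of continuous functions. It is therefore continuous, and the maximum in Definition 1 exists.

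Since $M(g,w)$ is affine in each argument, it lies in the convex hull of $\mathcal M_K(\zeta)$ whenever $g\in[-c,a]^K$ and $w$ is a probability vector. Passing to the convex hull does not increase the largest norm of a product of given length. Hence these matrices may also be used to bound $R_K$ from below. For example, $M(0,e_1)e=\zeta e$ gives $R_K(\zeta)\ge|\zeta|$.

**Lemma 2** (see [3, Chapter 2]). *Let $C$ be a nonnegative matrix and $t>0$. If $z\le tCz$ for some nonzero vector $z\ge0$, then $t\rho(C)\ge1$.*

Multiplying $A$ and its splittings on the left by $D^{-1}$ changes neither $G$ nor $\mu(A)$. We therefore assume $D=I$ in the proofs. By (3), the $(i,j)$ entries of $L_k,F_k,U_k$ are nonnegative multiples of $b_{ij}$ with sum $b_{ij}$. Hence there are vectors $g_{ij}\in[-c,a]^K$ with $(C_k)_{ij}=(g_{ij})_kb_{ij}$. Let $w_j$ be the probability vector with components $(E_k)_{jj}$.

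**Lemma 3.** *Let $\zeta\ne0$. Then $1/\zeta$ is an eigenvalue of $G$ if and only if there are $S_1,\dots,S_n\in\mathbb C^K$, not all zero, such that*

$$S_i=\sum_{j=1}^nb_{ij}M(g_{ij},w_j)S_j,\qquad i=1,\dots,n. \tag{8}$$

**Proof.** Given $S_1,\dots,S_n$, define $s^k\in\mathbb C^n$ by $s^k_i=(S_i)_k$, and put $x=\zeta\sum_kE_ks^k$. Then $x_j=\zeta w_j^TS_j$, and (8) says that $s^k=Bx+C_k(s^k-x)$ for all $k$. Equivalently,

$$s^k=(I-C_k)^{-1}(B-C_k)x. \tag{9}$$

A nonzero solution of (8) thus gives $x\ne0$ and $x=\zeta Gx$. Conversely, if $x=\zeta Gx\ne0$, define $s^k$ by (9). Then $x=\zeta\sum_kE_ks^k$, so we obtain a nonzero solution of (8). □

**Lemma 4.** *Let $0<\omega<1$ and $\zeta\in\Delta_\omega$. Put $\eta=1+\sigma$, $\delta=(1-\sigma)/(\sigma\eta)$ and*

$$Q(s,p)=\tfrac12\bigl(|s|^2+|p|^2+\delta|s-p|^2\bigr),\qquad s,p\in\mathbb C.$$

*If $Q(s,s')$, $Q(s,p)$ and $Q(s',p)$ are at most $1$, then $Q(s-\zeta p,\,s'-\zeta p)\le\eta^2$.*

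**Proof.** Put $y=(s+s')/2$ and $d=(s-s')/2$. The first hypothesis and the mean of the other two give

$$|y|^2\le1-(1+2\delta)|d|^2,\qquad Q(y,p)\le1-\tfrac12(1+\delta)|d|^2. \tag{10}$$

The disc $\Delta_\omega$ has centre $(1-\sigma)/2$ and radius $\eta/2$. Hence

$$\begin{aligned}|y-\zeta p|^2&\le2\Bigl|y-\frac{1-\sigma}2p\Bigr|^2+\frac{\eta^2}2|p|^2\\&=2|y|^2-2(1-\sigma)\operatorname{Re}(y\bar p)+(1+\sigma^2)|p|^2\\&=(1-\sigma^2)|y|^2+2\sigma\eta\,Q(y,p).\end{aligned}$$

Since $0<\sigma<1$, we may insert (10) and obtain

$$\begin{aligned}Q(s-\zeta p,s'-\zeta p)&=|y-\zeta p|^2+(1+2\delta)|d|^2\\&\le\eta^2+\bigl[\sigma^2(1+2\delta)-\sigma\eta(1+\delta)\bigr]|d|^2\\&=\eta^2-\sigma\bigl[1+(1-\sigma)\delta\bigr]|d|^2\le\eta^2.\qquad\square\end{aligned}$$

We can now describe the eigenvalues that $G$ can have.

**Theorem 1.** *Let $\alpha,\beta\in\mathbb R$, $K\ge1$ and $\zeta\ne0$.*

1. *If $1/\zeta$ is an eigenvalue of $G$ for an admissible $K$-fold multisplitting of $A$, then $\mu(A)R_K(\zeta)\ge1$.*
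2. *If $\zeta\ne1$, $0<r<1$ and $rR_K(\zeta)>1$, then $1/\zeta$ is an eigenvalue of $G$ for some admissible $K$-fold multisplitting of a strictly diagonally dominant M-matrix $A$ with $\mu(A)=r$. The entries of the weights can be taken in $\{0,1\}$.*

**Proof.** (1) Let $t>R_K(\zeta)$. By Lemma 1 there is a norm on $\mathbb C^K$ in which every matrix in the convex hull of $\mathcal M_K(\zeta)$ has norm at most $t$. From (8),

$$\|S_i\|\le t\sum_j|b_{ij}|\,\|S_j\|.$$

Lemma 2 gives $t\mu(A)\ge1$. Now let $t\downarrow R_K(\zeta)$.

(2) Let $h_m$ be the maximum of $|e_l^TPe|$ over all $l$ and all $P\in\mathcal M_K(\zeta)^m$. We claim that

$$R_K(\zeta)^m\le Ch_{m+1} \tag{11}$$

with $C$ independent of $m$. If $a=c=0$, then $h_m=|\zeta|^m$ and $R_K(\zeta)=|\zeta|$, so the claim holds. Otherwise the vectors

$$M(g,e_1)e=\zeta e+(1-\zeta)g,\qquad g\in\{-c,a\}^K,$$

span $\mathbb C^K$, because their differences include nonzero multiples of all unit vectors. Thus $\|P\|_\infty\le Ch_{m+1}$ for all $P\in\mathcal M_K(\zeta)^m$, and (11) follows from Lemma 1.

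By (11) we can choose $m\ge1$, indices $l_0,\dots,l_m$ and matrices $P_i=M(g^{(i)},e_{l_{i-1}})\in\mathcal M_K(\zeta)$ such that

$$h=\zeta e_{l_m}^TP_m\cdots P_1e\qquad\text{satisfies}\qquad r^{m+1}|h|\ge2.$$

Put $z=1/(r^mh)$, so that $|z|\le r/2$, and let $\varepsilon=\exp(2\pi\mathrm i/3)$. The triangle with vertices $1,\varepsilon,\varepsilon^2$ contains the disc of radius $1/2$ about $0$. Hence

$$z=z_0+z_1\varepsilon+z_2\varepsilon^2,\qquad z_\nu\ge0,\qquad z_0+z_1+z_2=r.$$

The circulant matrix $Z$ with first row $(z_0,z_1,z_2)$ has the eigenvector $(1,\varepsilon,\varepsilon^2)^T$ with eigenvalue $z$. Let $A=I-B$, where

$$B=\begin{bmatrix}0&&&Z\\ rI_3&0&&\\&\ddots&\ddots&\\&&rI_3&0\end{bmatrix}$$

has block rows and columns numbered $0,\dots,m$. Then $B\ge0$ and all its row sums equal $r$. So $A$ is a strictly diagonally dominant M-matrix with $\mu(A)=r$.

Each component $g^{(i)}_k$ is one of $\alpha,\beta,0$. Accordingly, assign the block $B_{i,i-1}$ to $L_k$, $F_k$ or $U_k$, breaking ties arbitrarily. Assign $Z$ to $U_k$ for every $k$. Let the $i$th diagonal block of $E_k$ be $I_3$ if $k=l_i$, and zero otherwise. This multisplitting is admissible.

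For the unknown in position $\nu\in\{0,1,2\}$ of block $i$, put

$$S_{(i,\nu)}=\varepsilon^\nu r^iP_i\cdots P_1e,$$

where the product is empty for $i=0$. Equation (8) holds in blocks $1,\dots,m$ by construction. In block $0$ its right side is

$$z\varepsilon^\nu r^mM(0,e_{l_m})P_m\cdots P_1e=z\varepsilon^\nu r^mh\,e=S_{(0,\nu)}.$$

Lemma 3 completes the proof. □

**Theorem 2.** *Let $\alpha,\beta\in\mathbb R$, $0<\omega<2$ and $K\ge1$.*

1. *If $\mu(A)\Theta_K<1$, method (4) converges for every admissible $K$-fold multisplitting of $A$.*
2. *If $0<r<1$ and $r\Theta_K>1$, then $\rho(T)>1$ for some admissible $K$-fold multisplitting of an M-matrix with $\mu(A)=r$.*

*Consequently, for $0<r\le1$, the method converges for all matrices of all orders with $\mu(A)<r$, and all their admissible $K$-fold multisplittings, if and only if*

$$r\,\Theta_K\le1.$$

*The worst convergence factor on this class, which may be infinite, is*

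$$\sup\rho(T)=\sup\bigl\{|1-\omega+\omega/\zeta|:\ \zeta\ne0,\ rR_K(\zeta)>1\bigr\}. \tag{12}$$

**Proof.** (1) Suppose $T$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. Then $\lambda\ne1-\omega$, so $\lambda=1-\omega+\omega/\zeta$, where $1/\zeta$ is an eigenvalue of $G$. By (6), $\zeta\in\Delta_\omega$. Theorem 1(1) gives $\mu(A)\Theta_K\ge1$, a contradiction.

(2) By continuity, $rR_K(\zeta)>1$ at some interior point $\zeta\ne0$ of $\Delta_\omega$. Apply Theorem 1(2) and (6).

The equivalence follows from (1), and from (2) applied with a number slightly smaller than $r$.

It remains to prove (12). Since $R_K(\zeta)\ge|\zeta|$, its right side is at least $|1-\omega|$. Every eigenvalue of $T$ other than $1-\omega$ is covered by Theorem 1(1). This proves "$\le$". Conversely, if $\zeta\ne0,1$ and $rR_K(\zeta)>1$, then Theorem 1(2), with a slightly smaller $r$, realizes $1-\omega+\omega/\zeta$ as an eigenvalue of $T$ within the class. The set of $\zeta$ in (12) is open, so omitting $\zeta=1$ does not change the supremum. □

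Next we evaluate $\Theta_K$. Parts (1) and (2) of the following theorem use only estimates of the kind familiar from AOR theory (cf. [1, 5]), and we claim no novelty for the sufficient conditions they give. Part (3) is the substantial one.

**Theorem 3.** *The number $\Theta_K$ is nondecreasing in $K$ and in $\omega$. Moreover:*

1. *$\Theta_1=\max\{1,\ a+(a-1)\sigma,\ c+(1+c)\sigma\}$.*
2. *If $1\le\omega<2$, then $\Theta_K=\Theta_1$ for all $K$.*
3. *If $0<\omega<1$, put $u=\max\{1,a+(a-1)\sigma\}$ and $v=1+c(1+\sigma)$. Then for all $K$,*

$$\Theta_K^2\le\max\Bigl\{u^2,\ v^2,\ \tfrac12\bigl[u^2+v^2+(\sigma^{-1}-\sigma)(a+c)^2\bigr]\Bigr\}. \tag{13}$$

*In particular, in case (3) we have $\Theta_K=\Theta_1=u$ for all $K$ whenever*

$$u^2\ge v^2+(\sigma^{-1}-\sigma)(a+c)^2. \tag{14}$$

**Proof.** Monotonicity in $\omega$ holds because the discs are nested. The members of $\mathcal M_{K+1}(\zeta)$ with $l\le K$ are block triangular, and their leading blocks run through $\mathcal M_K(\zeta)$. Thus $R_K\le R_{K+1}$.

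(1) The set $\mathcal M_1(\zeta)$ consists of the scalars $g+(1-g)\zeta$, $g\in\{-c,a\}$. As $\zeta$ runs through $\Delta_\omega$, each fills a disc whose real diameter has endpoints $1$ and $g-(1-g)\sigma$. The largest modulus is taken at an endpoint. If $a-(1-a)\sigma$ is negative, its modulus is at most $\sigma\le c+(1+c)\sigma$. The formula follows.

(2) The maximum norm gives

$$R_K(\zeta)\le\max\{a+|1-a||\zeta|,\ c+(1+c)|\zeta|\}. \tag{15}$$

If $\omega\ge1$, then $\sigma\ge1$ and $|\zeta|\le\sigma$ on $\Delta_\omega$. Also $a+(1-a)\sigma\le\sigma$ when $a\le1$. So the right side of (15) is at most $\Theta_1$.

(3) The form $Q$ of Lemma 4 is Hermitian and positive definite. Hence

$$\|s\|=\max_{j,k}Q(s_j,s_k)^{1/2}$$

is a norm on $\mathbb C^K$. Let $\|s\|\le1$, $M(g,e_l)\in\mathcal M_K(\zeta)$ and $\zeta\in\Delta_\omega$. Put $x=\zeta s_l$ and $y=M(g,e_l)s$. Since $Q(t,t)=|t|^2$ and $|\zeta|\le1$, we have $|x|\le1$. Lemma 4 gives, for all $j,k$,

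$$Q(s_j-x,s_k-x)^{1/2}\le\eta,\qquad |s_k-x|\le\eta.$$

Suppose $g_j=g_k=a$. If $a\ge1$, then

$$(y_j,y_k)=(s_j,s_k)+(a-1)(s_j-x,s_k-x),$$

so $Q(y_j,y_k)^{1/2}\le1+(a-1)\eta=u$. If $a<1$, then $(y_j,y_k)$ is a convex combination of $(s_j,s_k)$ and $(x,x)$, so $Q(y_j,y_k)^{1/2}\le1=u$.

Suppose $g_j=g_k=-c$. Then $(y_j,y_k)=(x,x)-c(s_j-x,s_k-x)$, so $Q(y_j,y_k)^{1/2}\le1+c\eta=v$.

Finally, suppose $g_j=a$ and $g_k=-c$. The preceding cases with equal indices give $|y_j|\le u$ and $|y_k|\le v$. By (7), $|y_j-y_k|\le(a+c)\eta$. Hence

$$2Q(y_j,y_k)\le u^2+v^2+\delta\eta^2(a+c)^2.$$

As $\delta\eta^2=\sigma^{-1}-\sigma$, Lemma 1 yields (13). Under (14) we get $u\le\Theta_1\le\Theta_K\le u$. □

For nonnegative parameters this gives a simple result. For $0<r<1$ let

$$f_r(t)=2r^2t^3-(1+r)^2t+1+r.$$

This function is convex for $t>0$, and

$$f_r\Bigl(\frac{1+r}{2r}\Bigr)=-\frac{(1+r)(1-r)^2}{4r}<0,\qquad f_r\Bigl(\frac1{\sqrt2\,r}\Bigr)=(1-\sqrt2)\Bigl(1-\frac r{\sqrt2}\Bigr)<0,$$

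while $f_r(1/r)=(1-r)/r>0$. Its largest zero $\gamma(r)$ therefore satisfies

$$\max\Bigl\{\frac{1+r}{2r},\frac1{\sqrt2\,r}\Bigr\}<\gamma(r)<\frac1r.$$

**Corollary 1.** *Let $0<r<1$ and $0\le\alpha,\beta<\gamma(r)$. Put*

$$\omega^*=\min\Bigl\{\frac2{1+r},\ \frac{2(1-r\max\{\alpha,\beta\})}{1-r}\Bigr\}.$$

*If $0<\omega<\omega^*$, method (4) converges for every $A$ with $\mu(A)\le r$ and every admissible multisplitting. If $\omega^*<\omega<2$, then for each $K$ it diverges for some admissible $K$-fold multisplitting of an M-matrix with $\mu(A)=r$.*

**Proof.** Here $c=0$ and

$$\Theta_1=\max\Bigl\{1,\ \frac{2a-\omega}{2-\omega},\ \frac\omega{2-\omega}\Bigr\}.$$

Thus $r\Theta_1<1$ for $\omega<\omega^*$, and $r\Theta_1>1$ for $\omega>\omega^*$. The divergence statement follows from Theorem 2(2) and $\Theta_K\ge\Theta_1$.

By monotonicity in $\omega$, convergence will follow if $\Theta_K=\Theta_1$ for all $\omega<\omega^*$ close to $\omega^*$. If $a<(1+r)/(2r)$, then $\omega^*>1$ and Theorem 3(2) applies. Otherwise $0<\omega^*\le1$, $a>1$ and $f_r(a)<0$. At $\omega=\omega^*$ we have $u=1/r$, $v=1$ and $\sigma=(1-ar)/(r(a-1))$. Substitution gives

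$$u^2-v^2-(\sigma^{-1}-\sigma)a^2=-\frac{(1-r)f_r(a)}{r^2(1-ar)(a-1)}>0.$$

So (14) holds for $\omega$ slightly below $\omega^*$. □

If $a\le2/(1+r)$, then $a<\gamma(r)$ and $\omega^*=2/(1+r)$. Corollary 1 thus contains Chang's domain (2).

One might now expect that $\Theta_K=\Theta_1$ always. This is false.

**Theorem 4.** *Let $K\ge2$.*

1. *If $\max\{a,c\}>1$, then $\inf_\omega\Theta_K>\max\{a,c\}=\inf_\omega\Theta_1$.*
2. *If $c=0$, then $(\Theta_K-1)/(a-1)\to2$ as $a\downarrow1$, uniformly in $K\ge2$ and $0<\omega\le1$. In contrast, $(\Theta_1-1)/(a-1)=2/(2-\omega)$ for $a>1$ and these $\omega$.*
3. *If $\alpha\beta<0$, then $\Theta_K^{K-1}\ge\max\{a,c\}\,|\alpha-\beta|^{K-2}$. If also $\alpha+\beta=1$ and $\omega<1$, then $\Theta_K<|\alpha-\beta|$ for every $K$, and $\Theta_K\to|\alpha-\beta|$ as $K\to\infty$.*

**Proof.** Every $\zeta$ with $\operatorname{Re}(1/\zeta)=1$ lies in all the discs $\Delta_\omega$, by (6). For such $\zeta$ we have $\Theta_K\ge R_2(\zeta)$. We use this in (1) and (2).

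(1) The value of $\inf_\omega\Theta_1$ follows from Theorem 3(1). Choose $t\in\{a,-c\}$ of largest modulus, and put $\kappa=t+(1-t)\zeta$. The matrix $M((t,t)^T,e_1)$ multiplies $s_1$ by $\kappa$ and $s_1-s_2$ by $t$. Since $\kappa-\zeta=t(1-\zeta)$, its $(m-1)$st power maps $(\kappa,\zeta)^T$ to $(\kappa^m,h)^T$, where

$$h=\kappa^m-t^m(1-\zeta).$$

Next, $M((0,t)^T,e_2)$ maps this vector to $h(\zeta,\kappa)^T$. Repeating these $m$ steps with the indices exchanged gives $h^2(\kappa,\zeta)^T$. Hence $R_2(\zeta)^m\ge|h|$.

Take $\zeta=\mathrm i\theta/(1+\mathrm i\theta)$ with $\theta=\pi t/((t-1)m)$. Then $\operatorname{Re}(1/\zeta)=1$ and $\kappa/t=1-\mathrm i\pi/m+O(m^{-2})$. Therefore $h/t^m\to-2$, and $R_2(\zeta)>|t|$ for large $m$.

(2) By (15), $\Theta_K\le2a-1$. For the lower bound fix $j\ge1$ and $\tau>0$, and put

$$\zeta=(1-\mathrm i\pi/j)^{-1},\qquad \kappa=1+(a-1)(1-\zeta),\qquad m=\lfloor\tau/(a-1)\rfloor.$$

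Applying $M((a,0)^T,e_2)$ to $e$ a total of $j$ times gives $(\zeta^j+d,\ \zeta^j)^T$, where $d\to1-\zeta^j$ as $a\downarrow1$. Now apply $M((a,a)^T,e_2)$ a total of $m$ times, and then $M(0,e_1)$ once. The result is $\zeta(\kappa^m\zeta^j+a^md)e$. Hence

$$R_2(\zeta)^{m+j+1}\ge|\zeta(\kappa^m\zeta^j+a^md)|,$$

and so

$$\liminf_{a\downarrow1}\frac{\log R_2(\zeta)}{a-1}\ge\frac1\tau\log\Bigl|\zeta\bigl[\zeta^j\exp(\tau(1-\zeta))+(1-\zeta^j)\exp\tau\bigr]\Bigr|.$$

As $j\to\infty$ we have $\zeta\to1$ and $\zeta^j\to-1$, so the right side tends to $\tau^{-1}\log(2\exp(\tau)-1)$. This tends to $2$ as $\tau\downarrow0$. Since $\Theta_K-1\ge\log R_2(\zeta)$ for all $K\ge2$ and all $\omega$, the uniform limit follows. The formula for $\Theta_1$ comes from Theorem 3(1).

(3) Here $a,c>0$ and $a+c=|\alpha-\beta|$. Take $\zeta=1$. Say that a real vector $s$ has type $(j,d)$, with $d>0$, if $j$ of its components share a value at distance $d$ from some component $s_l$. Apply $M(g,e_l)$ with this $l$, choosing $g$ as follows.

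- If $j\ge2$, put $g_k=-c$ at one of the $j$ components and $g_k=a$ elsewhere. By (7) the image has type $(j-1,(a+c)d)$.
- If $j=1$, give that component whichever of $a,-c$ has larger modulus, and put $g_k=0$ elsewhere. The image has type $(K-1,\max\{a,c\}d)$.

Start with $e_1$, which has type $(K-1,1)$. Every $K-1$ steps multiply $d$ by $\max\{a,c\}(a+c)^{K-2}$. Since $d\le2\|s\|_\infty$, the lower bound follows.

Now let $\alpha+\beta=1$, that is, $a=1+c$, and let $\omega<1$. It suffices to show that $R_K(\zeta)<a+c$ on $\Delta_\omega$. For $\zeta\ne1$ we have $|\zeta|<1$, and (15) gives this inequality.

Let $\zeta=1$. For real $s$ put $\operatorname{osc}s=\max_ks_k-\min_ks_k$. Let $p=s_l-\min_ks_k$ and $q=\max_ks_k-s_l$. By (7),

$$\operatorname{osc}(M(g,e_l)s)\le\max\{ap,cq\}+\max\{aq,cp\}\le(a+c)\operatorname{osc}s.$$

Suppose $\operatorname{osc}s>0$ and equality holds throughout. Then $p=0$ or $q=0$, and both extreme values of the image are attained only at indices $k$ with $|s_k-s_l|=\operatorname{osc}s$. So the set of indices carrying an extreme value gains no element and loses $l$. This set always has between $2$ and $K$ elements. Equality therefore cannot hold in $K-1$ consecutive steps.

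The matrices fix $e$, and the set of real $s$ with $\min_ks_k=0$ and $\max_ks_k=1$ is compact. Hence there is $t\in(1,a+c)$ such that every product of length $K-1$ multiplies the oscillation by at most $t^{K-1}$. Since

$$\|M(g,e_l)s\|_\infty\le\|s\|_\infty+a\operatorname{osc}s,$$

summing a geometric series shows that products of length $m$ have norm $O(t^m)$. Thus $R_K(1)\le t<a+c$. □

**Example 1.** Let $A=I-\frac15\Pi$, where $\Pi$ is a cyclic permutation matrix, as in [4, Example 2]. Then $\mu(A)=1/5$, and (2) requires $0\le\alpha,\beta\le\omega<5/3$. The estimate (15) gives nothing for $a\ge3$. The number $\gamma(1/5)=3.740\ldots$ is the largest zero of $t^3-18t+15$, so Corollary 1 gives convergence for

$$0\le\alpha,\beta\le3.74,\qquad 0<\omega<\min\Bigl\{\frac53,\ \frac{5-\max\{\alpha,\beta\}}2\Bigr\}.$$

**Example 2.** Let $\omega=1/2$, $\alpha=2$ and $\beta=-1$. Then $\Theta_1=7/3$, while $\Theta_3\ge\sqrt6$. With one splitting, the method converges for every H-matrix with $\mu(A)=0.42$. With three splittings, it diverges for some M-matrix with $\mu(A)=0.42$. As $K$ grows, the critical radius $1/\Theta_K$ tends to $1/3$ without reaching it.

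## 4. Remarks

(1) Suppose every $U_k$ must be strictly upper triangular. If $\alpha\ne\beta$, Theorems 1 and 2 hold for this subclass with $\{-c,a\}^K$ replaced by $\{\alpha,\beta\}^K\cup\{0\}$ in Definition 1.

Indeed, $g_{ij}$ now lies in the convex hull of $\{\alpha,\beta\}^K$ for $i>j$ and is zero for $i<j$, so the proof of Theorem 1(1) applies. In the proof of Theorem 1(2), the spanning argument allows us to take $g^{(1)}\in\{\alpha,\beta\}^K$. Reorder the blocks so that block $0$ precedes block $m$, and so that block $i$ follows block $i-1$ if $g^{(i)}\in\{\alpha,\beta\}^K$ and precedes it otherwise. This is possible because these constraints do not all point the same way around the cycle. Then assign the blocks below the diagonal to $L_k$ or $F_k$, and the others to $U_k$.

If $\alpha=\beta$, the method reduces to $K=1$. The same argument then proves Theorem 2 with threshold $\Theta_1$, on avoiding the at most one $\zeta$ with $\alpha+(1-\alpha)\zeta=0$. In both cases the threshold lies between $\Theta_1$ and $\Theta_K$. So Corollary 1, including its sharpness, holds for the subclass as well.

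(2) The number $\gamma(r)-1$ is asymptotically best possible as $r\to1$. Let $K\ge2$, $c=0$ and $a>1$, and suppose that some $\omega$ gives convergence for all admissible $K$-fold multisplittings with $\mu(A)\le r$. Then $a\le\Theta_K\le1/r$. Monotonicity in $\omega$ and Theorem 4(2) give $a-1\le(\frac12+o(1))(1-r)$, whereas $\gamma(r)-1>\frac12(1-r)$. We do not claim that $\gamma(r)$ is optimal for fixed $r$.

(3) The criterion of Theorem 2 concerns a whole class of matrices. An individual matrix may have a larger convergence domain, and the case $\mu(A)\Theta_K=1$ is not decided here. Outside the cases evaluated above we have no closed formula for $\Theta_K$. Lemma 1 does, however, give upper and lower bounds that approximate each $R_K(\zeta)$ arbitrarily well and do not involve the order of $A$.
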